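\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eprop}{E^{\mathrm{prop}}}
\newcommand{\Eperf}{E^{\mathrm{perf}}}
\newcommand{\go}{\mathrm{go}}

\begin{document}

\title{The Shape of the Set of Extensive-Form Proper Strategies\\ in Two-Player Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a finite two-player zero-sum game with perfect recall, one
extensive-form (agent-normal-form) proper equilibrium can be found as a
limit of saddle points over convex sets. We ask how much convexity is left
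in the set of \emph{all} of a player's proper strategies, written in
sequence form, and we determine the affine images of such sets exactly.
They are the nonempty compact semialgebraic sets made up of a connected
finite union of polytopes, the \emph{core}, and a possibly infinite family
of polytopes that meet the core and share one constraint matrix. Every
nonempty compact convex semialgebraic set occurs, as does every connected
finite union of polytopes. A circle does not, and neither does the lateral
surface of a circular cone. The same characterization holds for
extensive-form perfect strategies. For both refinements, identifying
payoff-equivalent strategies always leaves a connected finite union of
polytopes.
\end{abstract}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.33\textwidth}>{\raggedright\arraybackslash}p{0.36\textwidth}>{\raggedright\arraybackslash}p{0.25\textwidth}@{}}
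\toprule
\textbf{Solution set} & \textbf{Shape} & \textbf{Result}\\
\midrule
Proper strategies, matrix games & A polytope & van Damme~\cite{vD}\\
Perfect equilibria, bimatrix games & A finite union of polytopes & Borm et al.~\cite{BJPT}\\
Proper equilibria, bimatrix games & A finite union of polytopes & Jansen~\cite{Jansen}\\
Perfect equilibria, extensive games & Semialgebraic & Blume and Zame~\cite{BZ}\\
Nash equilibria, any number of players & Affine images are exactly the nonempty compact semialgebraic sets & Levy~\cite{Levy}; Vigeral and Viossat~\cite{VV}\\
\textbf{Extensive-form proper or perfect strategies, two-player zero-sum games} & \textbf{Affine images are exactly the anchored sets (Definition~\ref{def:anchored})} & \textbf{Theorem~\ref{thm:main}}\\
\bottomrule
\end{tabular}
\caption{Geometry of solution sets of finite games. Extensive games have
perfect recall, and strategies in the last row are realization plans.}
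\label{tab:shapes}
\end{table}

\section{Introduction}

A player's optimal strategies in a finite zero-sum game form a polytope.
Selten's perfection~\cite{Selten} and Myerson's properness~\cite{Myerson}
select from it the strategies that survive small mistakes. In a matrix game,
the proper strategies again form a polytope~\cite[Section~3.5]{vD}.

This paper concerns extensive-form properness, which ranks mistakes
separately at each information set. Ganzfried~\cite{Ganzfried} recently
showed how to compute one such equilibrium of a two-player zero-sum game in
polynomial time. His method confines each local distribution to a geometric
permutahedron, solves the resulting saddle-point problem, and passes to the
limit. We will see that \emph{every} extensive-form proper equilibrium is a
limit of this kind once the permutahedra may vary. Each perturbed problem
has a polytope of solutions. What can the set of all limits look like?

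The known results suggest two answers. Two-player games have linear
incentive constraints, which suggests finite unions of polytopes. The agent
normal form has many players, which suggests arbitrary semialgebraic sets.
For affine images, neither is right. A disc can occur, but a circle cannot.
A cylindrical tube standing on a square plate can occur, but the same tube
closed by a round bottom cannot.

\paragraph{Contributions.}
For finite two-player zero-sum games with perfect recall, we characterize
the affine images of one player's set of proper realization plans, and
likewise of perfect ones (Theorem~\ref{thm:main}). We also show that these
sets are polyhedral up to payoff equivalence (Theorem~\ref{thm:core}). The
proof has three parts. (i) A convex family of local perturbations captures
all the equilibria, which gives connectedness. (ii) A fixed-point argument,
in which the trembles respond to the strategy being played, steers an
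equilibrium into a prescribed polytope of payoff-equivalent strategies.
(iii) For the converse, we build a game whose trembles encode a rank-one
matrix. An agent can leave a polyhedral core only when this matrix satisfies
given linear equations in the limit.

\section{Equilibrium Sets for Related Solution Concepts}

Table~\ref{tab:shapes} lists the closest structural results. The bimatrix
theorems~\cite{BJPT,Jansen} concern mistakes over complete plans. They do not
apply here, because an agent's payoff involves products of the opponent's
trembles with the player's own later trembles. Theorem~\ref{thm:main} shows
that their conclusion fails for the extensive-form refinements, even with
zero-sum payoffs. Theorem~\ref{thm:core} shows that for one player in a
zero-sum game it is restored by identifying payoff-equivalent plans.

Universality theorems for Nash equilibria are due to Datta~\cite{Datta},
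Balkenborg and Vermeulen~\cite{BV}, Levy~\cite{Levy}, and Vigeral and
Viossat~\cite{VV}. They use more than two players. Like the last two, we
describe images of an entire solution set. From~\cite{VV} we borrow the idea
that a failed test should send the output back to a safe point. In a
zero-sum game a test also affects the incentives of the agents it examines,
so the implementation is different, and fewer sets can be obtained.

Permutahedral perturbations go back to Kohlberg and Mertens~\cite{KM}. They
were combined with the sequence form~\cite{KMS} by Hansen and Lund~\cite{HL}
and, for the present refinement, by Ganzfried~\cite{Ganzfried}. Farina and
Gatti~\cite{FG} treat the corresponding perturbation for perfection.
Section~\ref{sec:floors} extends these constructions using the standard
greedy vertices of~\cite{Shapley}. The main new arguments are in
Sections~\ref{sec:core} and~\ref{sec:realize}.

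\section{Game Model and Anchored Sets}

Throughout, a \emph{game} $\Gamma$ is a finite two-player zero-sum
extensive-form game with perfect recall, real payoffs, and possibly chance
moves. Player $i$ has information sets $\calH_i$, and $h$ has action set
$A(h)$. After deleting forced moves, we may assume $2\le|A(h)|\le m$ for
some $m\ge2$. We identify an action with the sequence that ends in it, and
write $\sigma(h)$ for the owner's sequence leading to $h$.

Let $X$ and $Y$ be the two polytopes of realization plans, and let
$x^\top Ay$ be player~1's payoff~\cite{KMS}. For a vector $r$ indexed by
sequences, put $r_h=r_{\sigma(h)}$ and $r(T)=\sum_{a\in T}r_a$. Plans
$x,x'\in X$ are \emph{payoff-equivalent} if $x^\top Ay=x'^\top Ay$ for all
$y\in Y$.

For a behavioral profile $b$, let $V_h(a;b)$ be the payoff of the owner of
$h$ when $b_h$ alone is replaced by the action $a$. A completely mixed $b$
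is \emph{$\eps$-proper} if $V_h(a;b)<V_h(c;b)$ always implies
$b_h(a)\le\eps b_h(c)$. It is \emph{$\eps$-perfect} if the same inequality
always implies $b_h(a)\le\eps$. The extensive-form proper and perfect
equilibria are the limits of such profiles as $\eps\downarrow0$. Let
$\Eprop(\Gamma)$ and $\Eperf(\Gamma)$ be the sets of player~1's realization
plans in these equilibria. Both are compact, and both are semialgebraic by
the Tarski--Seidenberg theorem, as in~\cite{BZ}.

\begin{definition}[Anchored set]\label{def:anchored}
A nonempty compact semialgebraic set $S\subseteq\R^d$ is \emph{anchored} if
there are a connected finite union of polytopes $C\subseteq S$ and a matrix
$H$ with the following property. Every point of $S$ lies in a polytope of
the form $\{s:Hs\le\beta\}$ that is contained in $S$ and meets $C$.
\end{definition}

The vector $\beta$ depends on the point, but $H$ does not. Thus the attached
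polytopes may be infinite in number, but they have only finitely many edge
directions.

\begin{theorem}\label{thm:main}
For $S\subseteq\R^d$, the following are equivalent.
\begin{enumerate}
\item[(1)] $S$ is an affine image of $\Eprop(\Gamma)$ for some finite
two-player zero-sum game $\Gamma$ with perfect recall.
\item[(2)] $S$ is an affine image of $\Eperf(\Gamma)$ for some such game.
\item[(3)] $S$ is anchored.
\end{enumerate}
When they hold, $\Gamma$ can be chosen with two actions at every information
set, and so that each play consists of one chance move, at most two moves of
player~1, and at most one move of player~2.
\end{theorem}

\begin{theorem}\label{thm:core}
Let $\Gamma$ be a finite two-player zero-sum game with perfect recall, and
let $E$ be $\Eprop(\Gamma)$ or $\Eperf(\Gamma)$. Then $E$ is connected. It
contains a finite union of polytopes to which every $x\in E$ is joined by a
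segment in $E$ consisting of plans payoff-equivalent to $x$. In particular,
$E$ modulo payoff equivalence is a connected finite union of polytopes.
\end{theorem}

\section{Local Floors and Connectedness}\label{sec:floors}

In this section and the next, $E$ denotes either of the two sets.

Let a profile $b$ have realization plans $(x,y)$. Define the values of
player~1's actions recursively by
\[
 v_a=(Ay)_a+\sum_{h\in\calH_1:\,\sigma(h)=a}b_h\cdot v_h,
 \qquad v_h=(v_c)_{c\in A(h)}.
\]
Define player~2's values in the same way, starting from $-(A^\top x)_a$.
For $h\in\calH_1$ we have $V_h(a;b)-V_h(c;b)=x_h(v_a-v_c)$, and similarly
for player~2. So $v$ and $V$ order actions identically when $b$ is
completely mixed. The \emph{gap} of $a\in A(h)$ is $g_a=\max v_h-v_a$, and
the \emph{loss} at $h$ is $\ell_h=\sum_ab_h(a)g_a$. Telescoping the
recursion gives
\begin{equation}\label{eq:telescope}
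 (x'-x)^\top Ay=\sum_{h\in\calH_1}\sum_{a\in A(h)}x'_a(v_a-b_h\cdot v_h)
 \qquad(x'\in X).
\end{equation}
Since $v_a-b_h\cdot v_h=\ell_h-g_a$, it follows that
\begin{equation}\label{eq:gaps}
 r^\top Ay=\sum_{h\in\calH_1}\ell_hr_h-\sum_ag_ar_a\qquad(r\in X-X).
\end{equation}

To treat both refinements together, we use a family $\calT_h$ of subsets of
$A(h)$ and \emph{margins} $\gamma_T(v)\ge0$ for $v\in\R^{A(h)}$.
\begin{itemize}
\item For properness, $\calT_h$ consists of all nonempty proper subsets, and
$\gamma_T(v)=\max\{0,\min_{c\notin T}v_c-\max_{a\in T}v_a\}$.
\item For perfection, $\calT_h$ consists of the singletons, and
$\gamma_{\{a\}}(v)=\max v-v_a$.
\end{itemize}
In both cases $\gamma_T$ is continuous and piecewise linear, and
\begin{equation}\label{eq:layers}
 \max v-v_a=\sum_{T\in\calT_h:\,a\in T}\gamma_T(v).
\end{equation}
Call $T$ \emph{inferior} if $\gamma_T(v)>0$, and put
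$\calT_h^+=\calT_h\cup\{A(h)\}$. We always take $0<\kappa\le1/m$. A
completely mixed profile is \emph{$\kappa$-ranked} if
\[
 b_h(T)\le\kappa\,b_h(T')\quad
 \text{whenever $T$ is inferior for $v_h$ and }T\subsetneq T'\in\calT_h^+.
\]
For perfection this is just $\kappa$-perfection. For properness, an
$\eps$-proper profile is $m\eps$-ranked. Conversely, a $\kappa$-ranked
profile is $2\kappa$-proper: given $v_a<v_c$, take
$T=\{a':v_{a'}\le v_a\}$ and $T'=T\cup\{c\}$. In both cases, therefore, the
equilibria are the limits of $\kappa$-ranked profiles as
$\kappa\downarrow0$. In a $\kappa$-ranked profile, an action with positive
gap has probability at most $\kappa$.

A \emph{$\kappa$-floor} at $h$ is a positive vector
$(\eta_T)_{T\in\calT_h^+}$ with $\eta_{A(h)}=1$ and
$\eta_T\le\kappa\eta_{T'}$ whenever $T\subsetneq T'$. It defines a polytope
of completely mixed distributions,
\[
 P(\eta)=\{q\in\Delta(A(h)):q(T)\ge\eta_T\text{ for all }T\in\calT_h\}.
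\]
The permutahedron of~\cite{Ganzfried} is the case in which $\eta_T$ is the
sum of the $|T|$ smallest geometric weights.

\begin{lemma}[Local optimality]\label{lem:local}
For a $\kappa$-floor $\eta$, the polytope $P(\eta)$ is nonempty. A point
$q\in P(\eta)$ maximizes $v\cdot q$ if and only if $q(T)=\eta_T$ for every
inferior $T$. In that case $q(T)\le\kappa q(T')$ whenever $T$ is inferior
and $T\subsetneq T'\in\calT_h^+$.
\end{lemma}
\begin{proof}
By~\eqref{eq:layers}, $v\cdot q=\max v-\sum_T\gamma_T(v)q(T)$. So it
suffices to find one $q\in P(\eta)$ that is tight on all inferior sets.

For perfection, fix a best action. Give every other action $a$ the
probability $\eta_{\{a\}}$, and give the remainder, which is at least
$\kappa$, to the fixed action.

For properness, list the actions $a_1,a_2,\dots$ from worst to best. Put
$T_k=\{a_1,\dots,a_k\}$ and $q_{a_k}=\eta_{T_k}-\eta_{T_{k-1}}$, with
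$\eta_{T_0}=0$. Every inferior set is some $T_k$, and these are tight. If
the last element of $T$ is $a_k$ and $T\ne T_k$, then
$q(T)\ge(1-\kappa)\eta_{T_k}\ge\kappa\eta_{T_k}\ge\eta_T$.

The last assertion follows from $\eta_T\le\kappa\eta_{T'}\le\kappa q(T')$.
\end{proof}

\begin{lemma}[Fitting floors]\label{lem:fit}
Let $\Pi$ be a poset with at most $N$ elements and a greatest element
$\top$. Let $w:\Pi\to(0,1]$ be order-preserving, with $w(\top)=1$. Suppose
some elements are marked, and $w(T)\le\kappa^Nw(T')$ whenever $T$ is marked
and $T<T'$. Then there is $f$ with $0<f\le w$ that equals $w$ on $\top$ and
on the marked elements, and satisfies $f(T)\le\kappa f(T')$ for all $T<T'$.
\end{lemma}
\begin{proof}
Let $e(T)<N$ be the number of elements strictly above $T$. Put $f(T)=w(T)$
for marked $T$, and $f(T)=\kappa^{e(T)}w(T)$ otherwise. If $T<T'$, then in
either case $f(T)\le\kappa^{e(T')+1}w(T')\le\kappa f(T')$.
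\end{proof}

\begin{lemma}[Connectedness]\label{lem:connected}
The set $E$ is nonempty and connected.
\end{lemma}
\begin{proof}
Choose a $\kappa$-floor at every information set. Restrict player~1 by the
linear inequalities $x(T)\ge\eta_Tx_h$, and restrict player~2 likewise. The
restricted game has a nonempty convex set of saddle points, all completely
mixed. A feasible pair is a saddle point if and only if each $b_h$ maximizes
$v_h\cdot q$ over its local polytope. Necessity follows by changing $b_h$
alone. Sufficiency follows from~\eqref{eq:telescope} and its analogue for
player~2. By Lemma~\ref{lem:local}, saddle points are therefore described by
\begin{equation}\label{eq:closed}
 b_h(T)\ge\eta_T,\qquad\gamma_T(v_h)\,\bigl(b_h(T)-\eta_T\bigr)=0.
\end{equation}
These conditions are closed, so the saddle set is upper hemicontinuous in
the floors. The floors range over a convex set. Hence the union $Z_\kappa$
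of the saddle sets is connected.

Every point of $Z_\kappa$ is $\kappa$-ranked. Conversely, with $N=2^m$,
every $\kappa^N$-ranked profile lies in $Z_\kappa$: apply
Lemma~\ref{lem:fit} to $\calT_h^+$ with $w=b_h$, marking the inferior sets.
So the equilibrium pairs form the set $\bigcap_\kappa\overline{Z_\kappa}$.
This nested intersection of nonempty compact connected sets is nonempty and
connected, and $E$ is its projection.
\end{proof}

\subsection{A Nonconvex Example}\label{sec:example}

Player~1 chooses $a_1$, $a_2$, or $a_3$. A fair coin then selects one of two
information sets of player~2, who sees only the coin. She can play safe, for
payoff $0$, or blunder. Against the three actions, a blunder pays player~1
$(4,3,1)$ at the first information set and $(1,3,4)$ at the second.

The blunder probabilities $\xi,\xi'$ must vanish, but properness places no
restriction on their ratio. Player~1's values are proportional to
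\[
 4\xi+\xi',\qquad3\xi+3\xi',\qquad\xi+4\xi'.
\]
The first two tie at $\xi=2\xi'$, and the last two tie at $\xi'=2\xi$. The
first and last are never both best. Thus $E$ is the union of the edges
$[a_1,a_2]$ and $[a_2,a_3]$ of the triangle $X$. A common geometric
perturbation has $\xi=\xi'$ and selects only $a_2$.

\section{From Certificates to a Polyhedral Core}\label{sec:core}

We now relax the equilibrium conditions so that they depend only on which of
finitely many piecewise linear functions vanish at $x$. We then show that
every solution of the relaxation is payoff-equivalent to a point of $E$.

\subsection{Certificates and Fibers}

For $x\in X$, define player~2's values under optimal continuation, and their
margins, by
\[
 w_a(x)=-(A^\top x)_a+\sum_{h\in\calH_2:\,\sigma(h)=a}\max w_h(x),
 \qquad\mu_T(x)=\gamma_T(w_h(x))\quad(T\in\calT_h).
\]
Each $\mu_T$ is continuous and piecewise linear. Telescoping
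and~\eqref{eq:layers} give
\begin{equation}\label{eq:mu}
 x^\top A(y-y')=\sum_{h\in\calH_2}\sum_{T\in\calT_h}
 \mu_T(x)\bigl(y(T)-y'(T)\bigr)\qquad(y,y'\in Y).
\end{equation}
For $a,c\in A(h)$, the number $w_a(x)-w_c(x)$ is player~2's best payoff
against $x$ subject to $y_a=1$, minus her best payoff subject to $y_c=1$.
Hence payoff-equivalent plans have the same $\mu$.

Suppose that, along a sequence of profiles, $x^n\to x$ and the probability
of player~2's positive-gap actions tends to zero. By backward induction her
values converge to $w(x)$. Therefore
\begin{equation}\label{eq:eventually}
 \mu_T(x)>0\quad\Longrightarrow\quad T\text{ is inferior for all large }n.
\end{equation}

For a set $I$ of player~1's actions, let
$\calH(I)=\{h\in\calH_1:A(h)\cap I\ne\varnothing\}$.

\begin{definition}[Certificate]\label{def:cert}
Let $x\in X$ vanish on $I$. A \emph{certificate for $x$ with support $I$} is
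a sequence $(y^n,g^n,\ell^n)$, with $y^n\in Y$ strictly positive and
$g^n,\ell^n\ge0$ indexed by player~1's actions and information sets, such
that:
\begin{enumerate}
\item[(a)] $y^n(T)/y^n(T')\to0$ whenever $h\in\calH_2$, $T\in\calT_h$,
$\mu_T(x)>0$, and $T\subsetneq T'\in\calT_h^+$;
\item[(b)] $g^n$ has support $I$, $\ell^n$ has support $\calH(I)$, and
$\ell_h^n/\max_{a\in A(h)}g_a^n\to0$ for $h\in\calH(I)$;
\item[(c)] each $(y^n,g^n,\ell^n)$ satisfies~\eqref{eq:gaps}.
\end{enumerate}
\end{definition}

The average of two certificates for $x$ is a certificate whose support is
the union of their supports. So every certifiable $x$ has a largest support
$I(x)$. Define the \emph{fiber} of $x$ by $\Phi(x)=X\cap(x+W_{I(x)})$, where
\[
 W_I=\{r:\ r^\top Ay=0\ (y\in Y),\quad r_a=0\ (a\in I),\quad
 r_h=0\ (h\in\calH(I))\}.
\]
Every certificate for $x$ is also one for each $x'\in\Phi(x)$. Hence
\begin{equation}\label{eq:nested}
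 x'\in\Phi(x)\quad\Longrightarrow\quad
 I(x')\supseteq I(x)\ \text{ and }\ \Phi(x')\subseteq\Phi(x),
\end{equation}
and the two fibers are equal if $I(x')=I(x)$.

\begin{lemma}[Sliding]\label{lem:slide}
Every $x\in E$ is certifiable and satisfies $\Phi(x)\subseteq E$.
\end{lemma}
\begin{proof}
Take $\kappa_n$-ranked profiles $(x^n,y^n)$ with $\kappa_n\to0$ and
$x^n\to x$. Let $g^n,\ell^n$ be player~1's gaps and losses, and pass to a
subsequence on which $g^n$ has a fixed support $I$. Actions in $I$ have
positive probability at most $\kappa_n$, so $x$ vanishes on $I$ and (b)
holds. Condition~(a) follows from~\eqref{eq:eventually}, and (c) is
\eqref{eq:gaps}. Thus $x$ is certifiable and $I\subseteq I(x)$.

Fix $x'\in\Phi(x)$ and $0<s<1$, and put $\tilde x^n=x^n+s(x'-x)$. If
$x_a=0$ then $\tilde x_a^n\ge x_a^n$. If $x_a>0$ then
$\lim\tilde x_a^n/x_a^n\ge1-s$. So for large $n$ we have
$\tilde x^n\ge\frac{1-s}{2}x^n$, and $\tilde x^n$ is a completely mixed plan.

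Consider the profile $(\tilde x^n,y^n)$. Player~2's agents have the same
payoffs as before, because $\tilde x^n$ is payoff-equivalent to $x^n$.
Player~1's values are also unchanged, by backward induction. Indeed, at
$h\in\calH(I)$ every action with positive gap keeps its behavioral
probability, and at any other $h$ all actions have equal values. Finally,
an inferior set $T$ of player~1 is contained in $I$, so
\[
 \tilde x^n(T)=x^n(T)\le\kappa_nx^n(T')\le\frac{2\kappa_n}{1-s}\,\tilde x^n(T')
 \qquad(T\subsetneq T'\in\calT_h^+).
\]
Hence $x+s(x'-x)\in E$. Since $E$ is closed, $x'\in E$.
\end{proof}

\subsection{Steering an Equilibrium into a Fiber}

A certificate says nothing about player~1's own trembles, and they need not
exist in a form compatible with it. The next lemma constructs new trembles
for both players. They are chosen to push play toward the target fiber.

\begin{lemma}[Steering]\label{lem:steer}
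If $x^*$ is certifiable, then $\Phi(x^*)$ meets $E$.
\end{lemma}
\begin{proof}
Fix $0<\delta\le1/m$. We find a point of $\Phi(x^*)$ that is a limit of
player~1's plans in $\delta$-ranked profiles. Since $\Phi(x^*)$ is compact,
letting $\delta\downarrow0$ then proves the lemma. Let
$(\bar y,\bar g,\bar\ell)$ be a certificate with support $I=I(x^*)$. We
usually omit its index $n$, which is assumed large.

\emph{Step 1: floors for player 2.}
Order the sets $T\in\calT_h$, $h\in\calH_2$, as follows. Put $T<T'$ if
$T\subsetneq T'$, or if the sequence $\sigma(h)$ contains an action of $T'$.
Adjoin a greatest element $\top$ with $\bar y(\top)=1$. Then $\bar y$ is
order-preserving. Mark $T$ when $\mu_T(x^*)>0$. By (a),
$\bar y(T)/\bar y(T')\to0$ whenever $T$ is marked and $T<T'$.

Lemma~\ref{lem:fit} now gives numbers $0<f_T\le\bar y(T)$, with equality for
marked $T$, such that $f_T/f_{T'}\to0$ for $T<T'$. Define
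\[
 f_T(x)=f_T\exp\bigl(\mu_T(x^*)-\mu_T(x)\bigr),\qquad f_\top(x)=1.
\]
Because $\mu$ is bounded, there are $\kappa_n\to0$ with
$f_T(x)\le\kappa_nf_{T'}(x)$ for all $x\in X$ and $T<T'$. Let $f_h(x)$ be
$f_{\{a\}}(x)$ if $\sigma(h)=a$, and $1$ if $\sigma(h)$ is empty. For any
profile with plans $(x,y)$, the formula
\begin{equation}\label{eq:floor2}
 \eta_T=\frac{f_T(x)}{\max\{y_h,f_h(x)\}}\qquad(T\in\calT_h)
\end{equation}
defines a $\kappa_n$-floor at $h\in\calH_2$ that is continuous in the
profile.

\emph{Step 2: a fixed point.}
Let $\rho_n$ be the least of $1$, the numbers $f_T$, and the positive
entries of $\bar g$ and $\bar\ell$. At $h\in\calH_1$ use the $t_h$-floor
$\eta_T=t_h^{|A(h)|-|T|}$. For $h\notin\calH(I)$, fix $t_h=\rho_n/n$. For
$h\in\calH(I)$, let $t_h$ vary in $[\rho_n/n,\delta]$, and define a target
loss
\[
 \hat\ell_h=\bar\ell_h\exp(x_h-x_h^*).
\]
Consider the following correspondence on pairs $(b,t)$. Each $b_h$ is
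replaced by the maximizers of $v_h\cdot q$ over its current local polytope.
Each variable $t_h$ is replaced by the maximizers of
$t'(\hat\ell_h-\ell_h)$ over $t'\in[\rho_n/n,\delta]$. The values are
nonempty and convex. The graph is closed, since Lemma~\ref{lem:local}
describes the local maximizers by conditions of the form~\eqref{eq:closed}.
Kakutani's theorem gives a fixed point, whose profile is $\delta$-ranked.

At the fixed point, induction down the tree gives $y_h\ge f_h(x)$ for every
$h\in\calH_2$. So~\eqref{eq:floor2} and Lemma~\ref{lem:local} give
\begin{equation}\label{eq:fix2}
 y(T)\ge f_T(x),\quad\text{with equality if $T$ is inferior}.
\end{equation}
If $h\in\calH(I)$ had $\ell_h>\hat\ell_h$, then $t_h=\rho_n/n$ and
$\ell_h=O(t_h)=o(\rho_n)$. This contradicts
$\hat\ell_h\ge\exp(-1)\rho_n$. Therefore
\begin{equation}\label{eq:fix1}
 \ell_h\le\hat\ell_h,\quad\text{with equality if }t_h<\delta
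 \qquad(h\in\calH(I)).
\end{equation}

\emph{Step 3: comparison with the certificate.}
Pass to a subsequence on which $(b,t)$ converges and the support of $g$ is
constant. Let $x^\infty$ be the limit of player~1's plans, and put
$r=x^\infty-x^*$. Note that $r$ does not depend on $n$. Compute
$r^\top A(y-\bar y)$ once by~\eqref{eq:mu} and once by~\eqref{eq:gaps}. This
gives
\begin{equation}\label{eq:balance}
 \sum_TD_T+\sum_{h\in\calH_1}D_h=0,
\end{equation}
where $T$ ranges over player~2's sets and
\begin{align*}
 D_T&=\bigl(\mu_T(x^\infty)-\mu_T(x^*)\bigr)\bigl(y(T)-\bar y(T)\bigr),\\
 D_h&=\sum_{a\in A(h)}(g_a-\bar g_a)r_a-(\ell_h-\bar\ell_h)r_h.
\end{align*}
Call a term \emph{decisive} if, for some constant $c>0$, it is at most
$-c\rho_n$ for all large $n$. We show that every term
in~\eqref{eq:balance} is at most $o(\rho_n)$. It follows that no term is
decisive.

Let $\Delta=\mu_T(x^\infty)-\mu_T(x^*)$. If $\Delta>0$, then $T$ is
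eventually inferior by~\eqref{eq:eventually}, and~\eqref{eq:fix2} gives
$y(T)-\bar y(T)\le f_T(e^{-\Delta+o(1)}-1)$. If $\Delta<0$, then $T$ is
marked, and $y(T)-\bar y(T)\ge f_T(e^{-\Delta+o(1)}-1)$. So $D_T$ is
decisive if $\Delta\ne0$, and is zero otherwise.

Now let $h\in\calH_1$. Suppose first that $\lim t_h>0$ and $x_h^\infty>0$.
Then $h\in\calH(I)$, and all probabilities at $h$ stay bounded away from
zero. Thus every $x_a^\infty$ with $a\in A(h)$ is positive, and every $g_a$
is at most $\ell_h/b_h(a)=O(\bar\ell_h)$. Since $r_a=x_a^\infty$ on $I$,
\[
 D_h\le-\sum_{a\in A(h)\cap I}\bar g_ax_a^\infty+O(\bar\ell_h),
\]
which is decisive by (b).

Otherwise $\lim t_h=0$ or $x_h^\infty=0$. Every action at $h$ with $g_a>0$
then has $x_a^\infty=0$, so $\sum_{a\in A(h)}g_ar_a\le0$. If
$h\notin\calH(I)$, this gives $D_h\le\ell_h=o(\rho_n)$. If $h\in\calH(I)$,
each summand $-\bar g_ar_a$ is nonpositive, and it is decisive when $a\in I$
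and $r_a\ne0$. The remaining summand $-(\ell_h-\bar\ell_h)r_h$ is zero when
$r_h=0$, and is decisive otherwise:
\begin{itemize}
\item if $r_h<0$, then $\ell_h\le\bar\ell_he^{r_h+o(1)}$ by~\eqref{eq:fix1};
\item if $r_h>0$, then $x_h^\infty>0$, so $t_h\to0$ and
$\ell_h=\bar\ell_he^{r_h+o(1)}$ by~\eqref{eq:fix1}.
\end{itemize}

Since no term is decisive, $\mu(x^\infty)=\mu(x^*)$, $r_a=0$ for $a\in I$,
and $r_h=0$ for $h\in\calH(I)$. By~\eqref{eq:mu}, the function
$y'\mapsto r^\top Ay'$ is constant on $Y$. By (c), it vanishes at $\bar y$.
Hence $r\in W_I$ and $x^\infty\in\Phi(x^*)$.
\end{proof}

\section{From Trembling Programs to Games}\label{sec:programs}

For the converse it is convenient to work with linear programs. A
\emph{trembling program} consists of affine functions $c,u_i,p_i$ on a
finite-dimensional affine space $Z$, with $i$ in a finite set. We require
that $K=\{z:u_i(z)\ge0\text{ for all }i\}$ be bounded, that all $u_i$ be
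positive at some point $z^\circ$, and that all $p_i$ be positive on $K$. We
call $c$ the \emph{cost} and $p_i$ the \emph{parent} of the constraint
$u_i\ge0$. Write $\dot f$ for the linear part of an affine function $f$.

A point $z^*$ is \emph{selected} if there are points $z^n\to z^*$ with all
$u_i(z^n)>0$, and multipliers $g_i^n\ge0$ that vanish whenever
$u_i(z^*)>0$, such that
\begin{equation}\label{eq:kkt}
 \dot c=\sum_ig_i^n\,(\dot u_i-\eta_i^n\dot p_i),
 \qquad\eta_i^n=\frac{u_i(z^n)}{p_i(z^n)}.
\end{equation}
This is the optimality condition for minimizing $c$ subject to
$u_i\ge\eta_i^np_i$.

Evaluating~\eqref{eq:kkt} on $z^\circ-z^n$ gives
$c(z^\circ)-c(z^n)=\sum_ig_i^n\bigl(u_i(z^\circ)-\eta_i^np_i(z^\circ)\bigr)$.
Only indices with $\eta_i^n\to0$ contribute. So for large $n$ the
multipliers are bounded by a constant that depends only on the program, and
$g_i^n\eta_i^n\to0$. Also, if $z^*+r\in K$, then $\dot u_i(r)\ge0$ whenever
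$u_i(z^*)=0$. Hence
\begin{equation}\label{eq:direction}
 \dot c(r)+\sum_ig_i^n\eta_i^n\dot p_i(r)\ge0
 \qquad\text{whenever }z^*+r\in K.
\end{equation}

\begin{lemma}[Simulation]\label{lem:simulate}
For every trembling program there is a game $\Gamma$ of the form described
in Theorem~\ref{thm:main} such that $\Eprop(\Gamma)=\Eperf(\Gamma)$ is
affinely isomorphic to the set of selected points.
\end{lemma}
\begin{proof}
Multiplying $u_i$ and $p_i$ by positive constants does not change the
selected points. We may therefore assume $u_i<p_i<1$ on $K$.

For each $i$, player~1 has an initial information set with actions $\go_i$
and $\mathrm{stop}_i$. After $\go_i$ he has a second one, with actions $a_i$
and $a_i'$. In the coordinates $x_{a_i},x_{\go_i}$, the polytope $X$ is
given by $0\le x_{a_i}\le x_{\go_i}\le1$. The affine map
$\iota(z)=(u_i(z),p_i(z))_i$ is injective because $K$ is bounded. We have
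$\iota(K)=X\cap\iota(Z)$, and $\iota(z^\circ)$ is interior to $X$. Describe
$\iota(Z)$ by affine equations $F_j(x)=0$ with independent linear parts, and
choose an affine $\tilde c$ with $\tilde c\circ\iota=c$.

For each $j$, player~2 has an initial binary information set, where she
plays the first action with probability $y_j$. For a large constant $M$,
player~1's expected payoff is
\begin{equation}\label{eq:penalty}
 -\tilde c(x)+\sum_j\lambda_jF_j(x),\qquad\lambda_j=M(2y_j-1).
\end{equation}
This is a linear combination of monomials, each the product of one of
$1,x_{\go_i},x_{a_i}$ and one of $1,y_j$. To realize it, chance picks one
such monomial uniformly at random. The players then make the corresponding
choices, each learning only which of their own information sets is reached.
If all the actions in the monomial are taken, the payoff is its coefficient
times the number of monomials. Otherwise the payoff is zero. This game has
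perfect recall. All its choices are binary, so the two refinements coincide.

Let $\kappa_n$-ranked profiles $(x^n,y^n)$ converge to $(x^*,y^*)$, with
$\kappa_n\to0$. The limit is a Nash equilibrium~\cite{Selten}, so $y^*$ is
optimal. Put $c_0=\max_X|\tilde c|$. The choice $\lambda=0$ shows that the
value is at most $c_0$. For some $\rho>0$ independent of $M$, and for each
$j$, there are plans near $\iota(z^\circ)$ with $F_j=\pm\rho$ and all other
$F_{j'}$ zero. Therefore $|\lambda_j^*|\le2c_0/\rho$. Take $M>2c_0/\rho$.
Then $y^*$ is completely mixed, so player~2's agents are indifferent for
large $n$. This means that $x^n=\iota(z^n)$ for points $z^n$ of $K$
converging to some $z^*$.

Write player~1's payoff against $y^n$ as a constant plus
$\sum_i(\ell_i^nx_{\go_i}-g_i^nx_{a_i})$. The behavioral probability of
$a_i$ is $\eta_i^n$. The probabilities of $a_i'$, $\go_i$, and
$\mathrm{stop}_i$ stay bounded away from zero, so these actions are
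eventually best replies. Hence $g_i^n\ge0$ and $\ell_i^n=g_i^n\eta_i^n$. If
$u_i(z^*)>0$, then $a_i$ is eventually a best reply too, so $g_i^n=0$.
Restricting the payoff to $\iota(Z)$ gives~\eqref{eq:kkt}. Thus $z^*$ is
selected.

Conversely, let $z^n,g^n$ select $z^*$. By~\eqref{eq:kkt}, there is a unique
$\lambda^n$ for which~\eqref{eq:penalty} equals a constant plus
$\sum_ig_i^n(\eta_i^nx_{\go_i}-x_{a_i})$. For large $n$, the vector
$\lambda^n$ is bounded by a constant independent of $z^*$ and $M$. Take $M$
larger than this constant as well, so that $\lambda^n$ comes from a
completely mixed $y^n$. In the profile $(\iota(z^n),y^n)$, the only actions
that are not best replies are the $a_i$ with $g_i^n>0$. Their probabilities
tend to zero, so $\iota(z^*)\in\Eperf(\Gamma)$.
\end{proof}

\section{Realizing an Anchored Set}\label{sec:realize}

Let $S$ be anchored, with core $C$ and matrix $H$. We construct a trembling
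program whose output is a point of $C$ plus a displacement. Some constraints
serve as tests. A positive multiplier on any test, however small, makes
displacement strictly costly. If all test multipliers vanish, the trembles
are forced to prove that the displaced point lies in $S$.

\subsection{The Program}

Write $C=C_1\cup\dots\cup C_k$, where the $C_j$ are polytopes and, of any
two consecutive ones, one contains the other. To obtain such a list, walk
through the intersection graph of the polytopes of $C$, inserting a common
point at each step. Let $\nu$ range over pairs consisting of a \emph{level}
$j(\nu)\in\{1,\dots,k\}$ and a vertex $o_\nu$ of $C_{j(\nu)}$. For weights
$\alpha=(\alpha_\nu)$ summing to one, put
\[
 o(\alpha)=\sum_\nu\alpha_\nu o_\nu,\qquad
 \psi=\sum_\nu\alpha_\nu\,j(\nu),\qquad
 \varphi=\sum_\nu\alpha_\nu\,j(\nu)^2.
\]
If $\alpha\ge0$ is supported on at most two consecutive levels, then
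$o(\alpha)\in C$.

Let $B>0$ bound $\|s-s'\|_\infty$ and $\|H(s-s')\|_\infty$ for $s,s'\in S$,
and define
\[
 \Theta=\Bigl\{(\alpha,\beta):\ \alpha\ge0,\ \textstyle\sum_\nu\alpha_\nu=1,\
 0\le\beta\le B,\ \ o(\alpha)+e\in S\text{ whenever }He\le\beta\Bigr\}.
\]
This set is bounded and semialgebraic. It is also closed. Indeed, if
$0\le\beta^n\to\beta$ and $He\le\beta$, then Hoffman's error
bound~\cite{Hoffman} gives $e^n\to e$ with $He^n\le\beta^n$.

A closed semialgebraic set can be written as
$\bigcup_i\bigcap_j\{f_{ij}\ge0\}$ with finitely many polynomials
$f_{ij}$~\cite[Section~2.7]{BCR}. For such a description of $\Theta$, the
zero set of
\[
 \prod_i\Bigl(\sum_j(f_{ij}-\zeta_{ij}^2)^2+\sum_{i'\ne i}\sum_j\zeta_{i'j}^2\Bigr)
\]
is compact and projects onto $\Theta$. Adding variables for monomials, we
obtain a compact set
\[
 \widehat\Theta=\{\theta=(\alpha,\beta,\zeta)\in\R^D:
 q_l(\theta)=0\text{ for all }l\}
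\]
that projects onto $\Theta$, where the $q_l$ have degree at most two. Let
$B'>0$ bound $\|\zeta\|_\infty$ on it.

Choose $R\ge3+\|\theta\|_1$ for all $\theta$ with $\alpha$ a probability
vector, $0\le\beta\le B$, and $\|\zeta\|_\infty\le B'$. Let
$J=\{0,\dots,D+3\}$, and define affine functions $\pi_b$ of $\theta$, for
$b\in J$, by
\[
 \pi_0=\pi_1=R\varphi,\quad\pi_2=\pi_0+1,\quad
 \pi_{2+i}=\pi_0+\theta_i\ \ (1\le i\le D),\quad
 \pi_{D+3}=\pi_0-\sum_i\theta_i.
\]
Then $\sum_b\pi_b=|J|R\varphi+1$. Since $1=\pi_2-\pi_0$ and
$\theta_i=\pi_{2+i}-\pi_0$, each $q_l(\theta)$ equals $L_l(\pi\pi^\top)$ for
a linear form $L_l$ on $J\times J$ matrices that does not involve row or
column~$1$. Let $\calL$ consist of the forms $L_l$ and the forms
$U\mapsto U_{ab}-U_{ba}$ for $a<b$. Scale each by a positive constant so
that its coefficients have absolute value at most $1/2$.

The variables are $\theta$, a displacement $e\in\R^d$, scalars $t$ and $V$,
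and $J\times J$ matrices $U$ and $W$. The affine space $Z$ is defined by
$\sum_\nu\alpha_\nu=1$ and $\sum_bW_{ab}=0$ for all $a$. The cost is
$c=V+\sum_{a,b}U_{ab}$, and the \emph{output} is $o(\alpha)+e$. The
constraints are as follows, with absolute values and vector inequalities
read as lists of affine inequalities.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Kind}&\textbf{Constraint}&\textbf{Parent}\\
\midrule
Matrix&$U_{ab}\ge0$&$\pi_b+W_{ab}$\\
Level&$V\ge0$&$k+1-\psi$\\
Test&$|W_{ab}|\le U_{00}$;\quad$|L(U)|\le U_{01}-U_{00}$ for $L\in\calL$&$1+t$\\
Plain&$\alpha\ge0$;\ \ $0\le\beta\le B$;\ \ $|\zeta_i|\le B'$;\ \ $He\le\beta$;\ \ $|e_i|\le t\le B$&$1$\\
Cap&$U_{ab}\le1$;\quad$V\le1$&$1$\\
\bottomrule
\end{tabular}
\end{center}
The feasible set $K$ is bounded. On it $\pi_b\ge3$ and $|W_{ab}|\le1$, so
all parents are positive. The next proof supplies a strictly feasible point.

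\subsection{The Selected Outputs}

\begin{lemma}[Every point occurs]\label{lem:complete}
The constraints are strictly feasible, and every $s\in S$ is the output of a
selected point.
\end{lemma}
\begin{proof}
Choose a polytope $Q=\{s':Hs'\le\beta'\}\subseteq S$ that contains $s$ and a
point $o$ of some $C_j$. Lowering $\beta'$ if necessary, assume that each
inequality is tight somewhere on $Q$. Choose $\alpha^*\ge0$ supported on
level $j$ with $o(\alpha^*)=o$, and put $\beta^*=\beta'-Ho$. Then
$(\alpha^*,\beta^*)\in\Theta$, so it lifts to some
$\theta^*\in\widehat\Theta$. Let $z^*$ have coordinates $\theta^*$,
$e^*=s-o$, $t^*=B$, and $U^*=W^*=0$, $V^*=0$. Its output is $s$.

The plain constraints hold strictly when $\alpha$ is uniform, $\beta=B/2$,
$\zeta=0$, $e=0$, and $t=B/2$. For $\tau=1/n$, we can therefore choose
$(\theta,e,t)$ within $O(\tau^3)$ of $(\theta^*,e^*,t^*)$ so that they hold
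strictly. With $\pi=\pi(\theta)$, put $W_{01}=-W_{00}=\tau^2$, let all other
entries of $W$ be zero, and set
\[
 U_{ab}=\tau\pi_a(\pi_b+W_{ab}),\qquad V=2j\Lambda(k+1-\psi),
 \qquad\text{where }\Lambda=\tau|J|R\sum_a\pi_a.
\]
These points converge to $z^*$. For small $\tau$ we have $|W_{ab}|<U_{00}$.
Every $L\in\calL$ vanishes at $\pi(\theta^*)\pi(\theta^*)^\top$, so
\[
 |L(U)|\le\tau^3\pi_0+O(\tau^4)<2\tau^3\pi_0=U_{01}-U_{00}.
\]
Thus all constraints hold strictly.

The ratio $\eta$ is $\tau\pi_a$ for the matrix constraint $(a,b)$, and
$2j\Lambda$ for the level constraint. Give these constraints multiplier $1$.
Give $\alpha_\nu\ge0$ the multiplier $\Lambda(j(\nu)-j)^2$, which vanishes
when $\alpha_\nu^*>0$. Give all other constraints multiplier zero. Since the
rows of $W$ sum to zero, the right side of~\eqref{eq:kkt} is
\[
 \dot c-\Lambda\dot\varphi+2j\Lambda\dot\psi
 +\Lambda\sum_\nu(j(\nu)-j)^2\dot\alpha_\nu
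 =\dot c+\Lambda j^2\sum_\nu\dot\alpha_\nu=\dot c.\qedhere
\]
\end{proof}

\begin{lemma}[No other point occurs]\label{lem:sound}
The output of every selected point lies in $S$.
\end{lemma}
\begin{proof}
Let $z^n,g^n$ select $z^*$. Letting $n\to\infty$ in~\eqref{eq:direction}
shows that $z^*$ minimizes $c$ on $K$. Setting $U$, $W$, and $V$ to zero
preserves feasibility, so $U^*=0$ and $V^*=0$. The tests then give $W^*=0$,
and the caps have multiplier zero. The entry $U_{11}$ occurs in no test and
in no parent. Comparing its coefficients in~\eqref{eq:kkt} shows that the
matrix constraint $(1,1)$ has multiplier $1$.

\emph{The point $o(\alpha^*)$ lies in $C$.}
Suppose $\alpha^*$ has positive weight at levels $i$ and $j\ge i+2$. Move a
small mass $\epsilon$ from level $i$ to level $i+1$, and the same mass from
level $j$ to level $j-1$. This move is feasible and preserves $c$, $\psi$,
and $t$. It lowers $\varphi$ by $2(j-i-1)\epsilon\ge2\epsilon$, and changes
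$\theta$ by at most $4\epsilon$ in the $1$-norm. Since $R\ge3$, every
$\pi_b$ strictly decreases. So no parent increases, and the parent of a
constraint with positive multiplier decreases. This
contradicts~\eqref{eq:direction}. Hence $o(\alpha^*)\in C$.

If $t^*=0$, then $e^*=0$ and the output lies in $C$. Assume now that
$t^*>0$.

\emph{All test multipliers vanish.}
Replacing $e^*$ and $t^*$ by zero is feasible and preserves $c$. It strictly
lowers every test parent and changes no other parent. All $\eta_i^n$ are
positive, so~\eqref{eq:direction} forces every test multiplier to be zero.

\emph{The limit matrix has rank one.}
Comparing coefficients of $U_{ab}$ in~\eqref{eq:kkt} now shows that every
matrix constraint has multiplier $1$. Next evaluate~\eqref{eq:kkt} on the
direction that raises $W_{ab}$ and lowers $W_{ab'}$ equally. This shows that
the ratio of the matrix constraint $(a,b)$ does not depend on $b$. Calling
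it $\eta_a^n$, we have
\[
 U_{ab}^n=\eta_a^n(\pi_b^n+W_{ab}^n).
\]
Because $\pi_0=\pi_1$, it follows that
$U_{01}^n-U_{00}^n=\eta_0^n(W_{01}^n-W_{00}^n)=o(\eta_0^n)$. The tests
therefore give $L(U^n)=o(\eta_0^n)$ for every $L\in\calL$. For the form
$U_{0a}-U_{a0}$, this says that $\eta_a^n/\eta_0^n\to\pi_a^*/\pi_0^*$.
Consequently
\[
 U^n/\eta_0^n\ \longrightarrow\ \pi^*\pi^{*\top}/\pi_0^*.
\]
The forms $L_l$ now give $q_l(\theta^*)=0$ for all $l$. Thus
$(\alpha^*,\beta^*)\in\Theta$. Since $He^*\le\beta^*$, the output
$o(\alpha^*)+e^*$ lies in $S$.
\end{proof}

\section{Characterization and Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Connectedness is Lemma~\ref{lem:connected}. Let $G$ be the set of
certifiable $x$ such that $I(x')=I(x)$ for all $x'\in\Phi(x)$. If $x\in G$,
Lemma~\ref{lem:steer} gives some $x'\in\Phi(x)\cap E$. Then
$x\in\Phi(x)=\Phi(x')\subseteq E$ by Lemma~\ref{lem:slide}. Hence
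$\overline G\subseteq E$.

Call a set \emph{semilinear} if it is a Boolean combination of finitely many
half-spaces. Definition~\ref{def:cert} depends on $x$ only through which of
the numbers $x_a$ and $\mu_T(x)$ vanish. So the set $X_I$ of certifiable
plans with $I(x)=I$ is semilinear. By Fourier--Motzkin
elimination~\cite{Schrijver}, so is
\[
 G=\bigcup_I\{x\in X_I:X\cap(x+W_I)\subseteq X_I\}.
\]
Its closure is therefore a finite union of polytopes.

Given $x\in E$, choose $x'\in\Phi(x)$ with $|I(x')|$ as large as possible.
By~\eqref{eq:nested}, $x'\in G$. The segment from $x$ to $x'$ lies in
$\Phi(x)\subseteq E$, and its points are payoff-equivalent. Finally, passing
to payoff-equivalence classes is a linear map, under which $E$ and
$\overline G$ have the same image.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:simulate}--\ref{lem:sound} show that (3) implies (1) and
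(2), with a game of the stated form.

For the converse, we first show that $E$ is anchored. Let $G_1,\dots,G_k$ be
polytopes with union $\overline G$. Let $E_i$ be the set of points joined to
$G_i$ by a segment in $E$. These sets are closed and cover the connected set
$E$, so their intersection graph is connected. For each nonempty
$E_i\cap E_j$, choose a point in it, and add to $\overline G$ segments in
$E$ from that point to $G_i$ and to $G_j$. The result is a connected finite
union of polytopes $C\subseteq E$.

Each $x\in E$ lies in the polytope $\Phi(x)\subseteq E$, which meets $C$.
There are finitely many subspaces $W_I$. Stack their defining inequalities
and those of $X$ into one matrix $H$. Every fiber then has the form
$\{x':Hx'\le\beta\}$, with $\beta$ large on the rows that are not needed.

It remains to note that an affine image of an anchored set is anchored.
Fourier--Motzkin elimination describes the image of $\{x:Hx\le\beta\}$ by a
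matrix that depends only on $H$ and the map. The other requirements of
Definition~\ref{def:anchored} are preserved by affine maps.
\end{proof}

\begin{corollary}\label{cor:examples}
The following sets are affine images of $\Eprop(\Gamma)$ for some game
$\Gamma$: every nonempty connected finite union of polytopes; every nonempty
compact convex semialgebraic set; and the tube
$\{s_1^2+s_2^2=1,\ 0\le s_3\le1\}$ together with the square
$[-1,1]^2\times\{0\}$. The following are not: a circle; the surface
$\{s_1^2+s_2^2=s_3^2,\ 0\le s_3\le1\}$; and the same tube together with the
unit disc in the plane $s_3=0$.
\end{corollary}
\begin{proof}
Segments with directions in a finite set, including single points, share a
constraint matrix. This settles the first and third examples, whose cores
are the set itself and the square. For a convex set, take as core a simplex
of full dimension in its affine hull. Every point is joined to this simplex
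by a segment whose direction lies in a sufficiently fine finite net.

A circle contains no polytopes other than points. Each convex subset of the
conical surface lies in one ruling. A core lies in finitely many rulings,
and the remaining rulings have infinitely many directions. In the last
example, a convex subset containing a point with $s_3>0$ lies in one
vertical segment of the tube. A core meets only finitely many of these
segments, because a polytope in the disc touches the circle only at
vertices.
\end{proof}

The affine map in the realization can be removed by looking at outcomes,
that is, at distributions over terminal nodes.

\begin{corollary}\label{cor:outcomes}
Every anchored set is affinely isomorphic to the set of extensive-form
proper equilibrium outcomes of a finite two-player zero-sum game with
perfect recall. The same holds for perfect equilibrium outcomes.
\end{corollary}
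\begin{proof}
For each output coordinate, add to the program of
Section~\ref{sec:realize} the constraint $1\ge0$, with parent equal to that
coordinate plus a large constant. The selected points do not change. In the
game $\Gamma$ of Lemma~\ref{lem:simulate}, the equilibrium probabilities of
the $d$ new actions $\go_i$ then range over an affine copy of $S$.

Now begin with a fair coin. On heads, chance picks one of these $d$ initial
information sets uniformly, player~1 moves there, and the game ends with
payoff zero. On tails, player~2 either enters $\Gamma$ or takes an outside
option that pays her more than any outcome of $\Gamma$. In a completely
mixed profile, the payoff differences of the original agents are multiplied
by a positive constant. So their equilibrium behavior is the same as in
$\Gamma$. In the limit player~2 stays out, and the outcome is an injective
affine function of the $d$ probabilities.
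\end{proof}

\paragraph{Scope and Limitations.}
Theorem~\ref{thm:main} classifies the affine images of one player's set of
realization plans. It does not classify these sets up to affine isomorphism,
nor the sets of equilibrium pairs, nor behavior at information sets that the
player's own plan avoids. Corollary~\ref{cor:outcomes} gives a sufficient
condition for outcome sets, and no converse is claimed. Payoffs may be
arbitrary real numbers, and we give no bound on the size of the realizing
game. The zero-sum assumption is used in Lemma~\ref{lem:connected} and in
the identity~\eqref{eq:balance}. No genericity is assumed.

\begin{thebibliography}{99}
\setlength{\itemsep}{2pt}

\bibitem{BV} D.~Balkenborg and D.~Vermeulen. Universality of Nash
components. \emph{Games and Economic Behavior}, 86:67--76, 2014.

\bibitem{BZ} L.~E. Blume and W.~R. Zame. The algebraic geometry of perfect
and sequential equilibrium. \emph{Econometrica}, 62:783--794, 1994.

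\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.

\bibitem{BJPT} P.~E.~M. Borm, M.~J.~M. Jansen, J.~A.~M. Potters, and S.~H.
Tijs. On the structure of the set of perfect equilibria in bimatrix games.
\emph{OR Spektrum}, 15, 1993.

\bibitem{Datta} R.~S. Datta. Universality of Nash equilibria.
\emph{Mathematics of Operations Research}, 28:424--432, 2003.

\bibitem{FG} G.~Farina and N.~Gatti. Extensive-form perfect equilibrium
computation in two-player games. In \emph{AAAI}, 2017.

\bibitem{Ganzfried} S.~Ganzfried. Polynomial-time computation of
extensive-form proper equilibria in two-player zero-sum games.
arXiv:2611.07089, 2026.

\bibitem{HL} K.~A. Hansen and T.~B. Lund. Computational complexity of
computing a quasi-proper equilibrium. arXiv:2107.04300, 2021.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of
linear inequalities. \emph{Journal of Research of the National Bureau of
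Standards}, 49:263--265, 1952.

\bibitem{Jansen} M.~J.~M. Jansen. On the set of proper equilibria of a
bimatrix game. \emph{International Journal of Game Theory}, 22, 1993.

\bibitem{KM} E.~Kohlberg and J.-F. Mertens. On the strategic stability of
equilibria. \emph{Econometrica}, 54:1003--1037, 1986.

\bibitem{KMS} D.~Koller, N.~Megiddo, and B.~von Stengel. Efficient
computation of equilibria for extensive two-person games. \emph{Games and
Economic Behavior}, 14:247--259, 1996.

\bibitem{Levy} Y.~J. Levy. Projections and functions of Nash equilibria.
\emph{International Journal of Game Theory}, 45, 2016.

\bibitem{Myerson} R.~B. Myerson. Refinements of the Nash equilibrium
concept. \emph{International Journal of Game Theory}, 7:73--80, 1978.

\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer
Programming}. Wiley, 1986.

\bibitem{Selten} R.~Selten. Reexamination of the perfectness concept for
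equilibrium points in extensive games. \emph{International Journal of Game
Theory}, 4:25--55, 1975.

\bibitem{Shapley} L.~S. Shapley. Cores of convex games. \emph{International
Journal of Game Theory}, 1:11--26, 1971.

\bibitem{vD} E.~van Damme. \emph{Refinements of the Nash Equilibrium
Concept}. Springer, 1983.

\bibitem{VV} G.~Vigeral and Y.~Viossat. Semi-algebraic sets and equilibria
of binary games. arXiv:1601.01895, 2016.

\end{thebibliography}
\end{document}
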